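# Optimal omniprediction without proper calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** An omnipredictor issues one forecast on which many decision makers can act, each with small regret against a benchmark class. The best known online guarantee, due to Okoroafor, Kleinberg and Kim, is $O(\sqrt{T\log T})$ plus the regret of an online learner for a derived class. This exceeds the optimal regret for a single loss by a factor of up to $\sqrt{\log T}$. We close the gap with a forecaster that uses the same learner and replaces $\sqrt{T\log T}$ by $\sqrt T$, for every class of bounded losses and every benchmark. This gives the minimax rates $\Theta(\sqrt T)$ for single-index models with an unknown monotone link, $\Theta(\sqrt{T\log|\mathcal H|})$ for Lipschitz losses and finite classes, and $\Theta(\sqrt{\Lambda T})$ for all bounded losses and Boolean classes of Littlestone dimension $\Lambda$. For i.i.d. data, we obtain the optimal sample complexities $\Theta(\varepsilon^{-2})$ and $\Theta(\varepsilon^{-2}\log|\mathcal H|)$ in the first two settings. Finally, we prove that proper calibration, on which the earlier guarantee rests, has minimax error $\Theta(\sqrt{T\log T})$. The optimal rate therefore cannot be reached by calibrating better.

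## 1 Introduction

Omniprediction, introduced by Gopalan et al. (2022), asks for a forecast that is useful before the loss function is known. A forecaster announces a probability $p$ for a binary outcome. Each decision maker then takes the action that would minimize their expected loss if $p$ were correct. The forecaster succeeds if all of them do nearly as well as the best hypothesis in a class $\mathcal H$, where the best hypothesis may depend on the loss.

A basic example is the single-index model. The hypotheses are bounded linear functions, and there is one loss for each monotone link. An omnipredictor must then compete with every generalized linear model at once (Gopalan et al., 2023; Hu et al., 2025).

Okoroafor et al. (2025) showed that this costs little more than minimizing one loss. Their online algorithm combines a learner for the benchmark with a condition called *proper calibration*, which they enforce with error $O(\sqrt{T\log T})$. For a single loss, the optimal regret in the examples above has order $\sqrt T$. Three questions remain.

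- **Q1:** Is the factor $\sqrt{\log T}$ a real price for serving many losses with one forecast?
- **Q2:** Can single-index models be omnipredicted from $O(\varepsilon^{-2})$ samples, the number needed for one known link?
- **Q3:** Can the logarithm be removed from proper calibration itself?

The answers are no, yes and no. Our forecaster exploits a negative term in the regret that calibration arguments discard. If a hypothesis takes actions far from those recommended by the forecasts, this term is large and pays for the miscalibration. If it does not, its past actions approximate the decision maker's response to each forecast. The learner for $\mathcal H$ can then do most of the work of calibration.

Sections 1.1–1.3 list the results, compare them with earlier work and fix notation. Section 2 defines the problem. Section 3 gives the forecaster and its guarantees, and Section 4 gives the lower bound for proper calibration. Appendices A–C contain the proofs.

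### 1.1 Contributions

- We reduce online omniprediction to online weak agnostic learning with additive cost $O(\sqrt T)$. The reduction applies to arbitrary bounded losses, arbitrary hypothesis classes and adaptive adversaries.
- We determine the minimax regret, up to absolute constants, for single-index models, for Lipschitz losses with finite classes, and for all bounded losses with Littlestone classes. For single-index models in dimension $d$, the forecaster uses $O(d\log T)$ amortized arithmetic operations per round.
- We show that one pass over an i.i.d. sample gives a randomized omnipredictor with optimal sample complexity in the first two settings.
- We prove that every forecaster can be forced to have proper calibration error at least $(\frac14-o(1))\sqrt{T\log T}$. This matches the known upper bound and separates the two problems.

### 1.2 Related work

**Online omniprediction.** Garg et al. (2024) began the study of the online problem. The closest work is that of Okoroafor et al. (2025), who prove expected regret $O(\sqrt{T\log T}+\mathrm{Reg}(T))$. Here $\mathrm{Reg}(T)$ is the regret of an online weak agnostic learner for the loss differences composed with $\mathcal H$. They build on the outcome indistinguishability framework of Gopalan et al. (2023). We use their oracle, and their idea of combining its output with a calibration signal in one score. Without contexts, Kleinberg et al. (2023) obtain regret $O(\sqrt T)$ for all bounded proper losses against constant predictions.

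**Omniprediction from samples.** For single-index models with $\beta$-Lipschitz links, Hu et al. (2025) learn a multi-index omnipredictor from $\widetilde O(\min\{\beta^2\varepsilon^{-4},\ \beta\varepsilon^{-3}+d\varepsilon^{-2}\})$ samples. Their dependence on $\varepsilon$ improves to $\widetilde O(\varepsilon^{-2})$ for bi-Lipschitz links. Okoroafor et al. (2025) and Gibbs and Tibshirani (2025) obtain $\widetilde O(\varepsilon^{-2})$ dependence for broad loss classes. Bateni et al. (2026) study the number of linear scores that an omnipredictor needs. Our single-index bound has no logarithm and no dependence on the dimension or the slope of the link. We do not try to minimize the number of scores.

**Calibration for decisions.** Standard calibration cannot be achieved at rate $\sqrt T$ (Qiao and Valiant, 2021). Several weaker notions can be achieved at that rate up to logarithms (Hu and Wu, 2024; Okoroafor et al., 2025; Qiao and Zhao, 2025). Qiao and Zhao use binary search to show that truthful forecasts can fail threshold tests. Our lower bound holds for every forecaster. It uses the posterior-median scheme of Horstein (1963) and Burnashev and Zigangirov (1974).

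**Techniques.** Randomizing between neighboring forecasts at a sign change is due to Foster (1999); see also Foster and Hart (2021). Refining a partition where it is used often is familiar from Kleinberg et al. (2008). Chaining and negative offset terms are standard in online regression (Rakhlin and Sridharan, 2014; Gaillard and Gerchinovitz, 2015). We control each cell by betting, as in Orabona and Pál (2016). The new ingredient is to link each cell to the *contexts* on which its parent was used, and to charge the resulting error to the comparator.

### 1.3 Notation

Logarithms are natural unless a base is shown, and $a_+=\max\{a,0\}$. For a signed measure $\eta$, we write $\eta(f)=\int f\,d\eta$. The unit mass at $x$ is $\delta_x$. The variables $\sigma_1,\sigma_2,\dots$ are independent uniform signs. The sequential Rademacher complexity of a class $\mathcal F$ on $\mathcal X$ is
$$\mathfrak R_n(\mathcal F)=\sup_{\mathbf x}\ \mathbb E\sup_{f\in\mathcal F}\sum_{t=1}^n\sigma_tf\big(\mathbf x_t(\sigma_1,\dots,\sigma_{t-1})\big),$$
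where $\mathbf x$ ranges over $\mathcal X$-valued binary trees. All suprema are assumed measurable.

## 2 Background

A loss is a function $\ell:\mathcal A\times\{0,1\}\to\mathbb R$. Its *slope* is $s_\ell(a)=\ell(a,0)-\ell(a,1)$, and we normalize so that $|s_\ell|\le1$. We extend the loss to $y\in[0,1]$ by $\ell(a,y)=\ell(a,0)-y\,s_\ell(a)$. Each loss comes with a best response $k_\ell(p)\in\arg\min_a\ell(a,p)$, with any fixed rule for ties. Three classes serve as examples.

- $\mathcal L_{\rm match}$ consists of the matching losses $\int_0^au(z)\,dz-ya$ on $\mathcal A=[-1,1]$, for all nondecreasing links $u:[-1,1]\to[0,1]$. Each has slope $s_\ell(a)=a$.
- $\mathcal L_{\rm Lip}$ consists of the losses on $[0,1]$ with a 1-Lipschitz slope. It contains $\ell/2$ for every 1-Lipschitz loss $\ell$ with values in $[-1,1]$.
- $\mathcal L_{\rm all}$ consists of all losses on $[0,1]$ that meet the conventions above.

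All three contain the linear loss $\ell_{\rm lin}(a,y)=a(\frac12-y)$. The *single-index setting* pairs $\mathcal L_{\rm match}$ with $\mathcal H_{\rm lin}=\{x\mapsto\langle w,x\rangle:\|w\|_2\le1\}$ on the unit ball of $\mathbb R^d$.

In round $t$, an adversary who knows the past chooses $x_t\in\mathcal X$ and $y_t\in[0,1]$. The forecaster sees $x_t$, draws a forecast $p_t$, and then sees $y_t$. For a loss class $\mathcal L$ and a class $\mathcal H$ of maps $\mathcal X\to\mathcal A$, the omniprediction regret is
$$\mathrm{Omni}_T=\sup_{\ell\in\mathcal L,\,h\in\mathcal H}\ \sum_{t=1}^T\Big[\ell(k_\ell(p_t),y_t)-\ell(h(x_t),y_t)\Big].$$
Let $V_T(\mathcal L,\mathcal H)$ be the minimax value of $\mathbb E\,\mathrm{Omni}_T$. The supremum is inside the expectation.

Throughout, $\mathcal F$ is a class of functions $\mathcal X\to[-1,1]$ containing every $s_\ell\circ h$. An *online weak agnostic learner* for $\mathcal F$ announces a bounded function $q_t:\mathcal X\to\mathbb R$ in each round. It then receives a signed point mass $\eta_t=\gamma_t\delta_{\xi_t}$ with $|\gamma_t|\le1$, which may depend on $q_t$. It has regret $\mathrm{Reg}(n)$ at horizon $n$ if, against every adversary,
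$$\mathbb E\Big[\sup_{f\in\mathcal F}\sum_{t=1}^n\eta_t(f)-\sum_{t=1}^n\eta_t(q_t)\Big]\le\mathrm{Reg}(n).$$

To see where calibration enters, fix $\ell$ and $h$ and put
$$v=s_\ell\circ k_\ell,\qquad f=s_\ell\circ h,\qquad D_t=\ell(h(x_t),p_t)-\ell(k_\ell(p_t),p_t)\ge0.$$
Since $\ell(a,y)=\ell(a,p)+(p-y)s_\ell(a)$, the regret in round $t$ is exactly
$$\mathrm{reg}_t=(p_t-y_t)\big(v(p_t)-f(x_t)\big)-D_t.\tag{1}$$
The usual argument drops $D_t$. It bounds $\sum_t(p_t-y_t)v(p_t)$ by proper calibration and the remaining sum by the learner. We keep $D_t$.

## 3 Omniprediction at the optimal rate

### 3.1 The anchored forecaster

The term $D_t$ controls how far the comparator's slope can be from the slopes of nearby best responses. Extend $v$ by $v(p)=-1$ for $p<0$ and $v(p)=1$ for $p>1$.

**Lemma 3.1 (Nearly optimal actions have nearly optimal slopes).** *The function $v$ is nondecreasing. For every action $a$, every $p\in[0,1]$ and every $g>0$,*
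$$\ell(a,p)-\ell(k_\ell(p),p)\ \ge\ g\cdot\operatorname{dist}\big(s_\ell(a),\,[v(p-g),v(p+g)]\big).$$

The proof is in Appendix A.1. The lemma suggests estimating $v(p)$ by the average of $f$ over past contexts whose forecasts were near $p$. We call the empirical distribution of these contexts an *anchor*. An anchor depends on neither $\ell$ nor $h$.

Assume $T\ge576$, and let $J$ be the largest integer with $576\cdot4^J\le T$. For $0\le j\le J$, set
$$g_j=2^{-j},\qquad n_j=3^j\lceil T/3^J\rceil,\qquad\lambda_j=\frac{g_j}{24},\qquad\beta_j=e^{-\lambda_j^2n_j},\qquad\tau_j=\frac{g_jn_j}6=4\lambda_jn_j.$$
A *cell* of depth $j$ is a closed dyadic interval $I\subseteq[0,1]$ of length $g_j$. Its midpoint is $c_I$. We write $g_I,n_I,\lambda_I,\beta_I,\tau_I$ for the parameters at its depth.

The forecaster keeps a set of active cells that cover $[0,1]$ and have disjoint interiors. Each cell has an anchor $\alpha_I$, fixed when the cell is created, and two weights $W_I^\pm$ that start at 1. Initially only the root $[0,1]$ is active, and its anchor is the zero measure. Round $t$ proceeds as follows.

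1. **Score.** Obtain $q_t$ from the learner and observe $x_t$. The score of an active cell is
$$\phi_t(I)=b_t(I)+\alpha_I(q_t)-q_t(x_t),\qquad b_t(I)=\beta_I(W_I^+-W_I^-).$$
2. **Choose a cell $I_t$ and one of its endpoints $m_t$.**
   - If the leftmost cell has nonnegative score, choose it and put $m_t=0$.
   - Otherwise, if the rightmost cell has nonpositive score, choose it and put $m_t=1$.
   - Otherwise, use bisection to find adjacent cells $I,I'$ with $\phi_t(I)<0\le\phi_t(I')$. Let $m_t$ be their common endpoint. Draw $I_t\in\{I,I'\}$ so that $\phi_t(I_t)$ has mean zero.
3. **Forecast** $p_t=c_{I_t}$. Observe $y_t$ and set $e_t=m_t-y_t$.
4. **Update.** Multiply $W_{I_t}^\pm$ by $1\pm\lambda_{I_t}e_t$. With probability $\frac12$, send $\eta_t=-e_t\delta_{x_t}$ to the learner. Otherwise send $\eta_t=e_t\delta_{x'}$ with $x'\sim\alpha_{I_t}$, or zero if $I_t$ is the root.
5. **Split.** If $I_t$ has depth less than $J$ and has now been chosen $n_{I_t}$ times, replace it by its two halves. The anchor of each half is the empirical distribution of the contexts in those $n_{I_t}$ rounds.

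For $T<576$, the forecaster always predicts $\frac12$.

### 3.2 Online omniprediction

**Theorem 3.2 (Reduction with additive cost $\sqrt T$).** *For every $\mathcal L$, every $\mathcal H$ and every adversary, the anchored forecaster satisfies*
$$\mathbb E\,\mathrm{Omni}_T\le800\sqrt T+6\,\mathrm{Reg}(T).$$
*In particular, $V_T(\mathcal L,\mathcal H)\le800\sqrt T+6\,\mathfrak R_T(\mathcal F)$.*

The proof (Appendix A.4) splits $v(c_I)-f(x_t)$ at the value $\alpha_I(f)$. The learner controls $\alpha_I(f)-f(x_t)$. The other part is constant on the cell, so it multiplies the cell's total residual, which the weights keep at scale $\tau_I$. By Lemma 3.1, this product is at most a share of the parent's terms $D_t$, plus $\tau_I$ times a local increment of $v$. The increments telescope at each depth because $v$ is monotone. The tolerances $\tau_j$ form a geometric sequence, so summing over depths costs no logarithm.

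**Corollary 3.3 (Minimax rates).** *The following bounds hold with absolute constants.*

1. *For every $\mathcal H\subseteq[-1,1]^{\mathcal X}$,*
$$\tfrac12\mathfrak R_T(\mathcal H)\le V_T(\mathcal L_{\rm match},\mathcal H)\le800\sqrt T+6\,\mathfrak R_T(\mathcal H).$$
*In the single-index setting, $V_T=\Theta(\sqrt T)$ in every dimension $d$. This rate is attained with $O(d\log T)$ amortized arithmetic operations per round.*
2. *For finite $\mathcal H\subseteq[0,1]^{\mathcal X}$ with $|\mathcal H|\ge2$, we have $V_T(\mathcal L_{\rm Lip},\mathcal H)=O(\sqrt{T\log|\mathcal H|})$. This is attained in time polynomial in $T$ and $|\mathcal H|$. It is tight for some class of each size at most $2^T$.*
3. *If $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ has Littlestone dimension $\Lambda$ with $1\le\Lambda\le T$, then $V_T(\mathcal L_{\rm all},\mathcal H)=\Theta(\sqrt{\Lambda T})$.*

Every lower bound here already holds for the single loss $\ell_{\rm lin}$, which answers Q1. The proof is in Appendix A.5.

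### 3.3 Omniprediction from samples

Run the forecaster on $T$ independent samples from a distribution $\mathcal P$ on $\mathcal X\times[0,1]$. Define a randomized predictor $\hat p$ as follows. On input $x$, it picks $t$ uniformly from $\{1,\dots,T\}$ and applies the forecasting rule of round $t$ to $x$. Its error is
$$\mathrm{err}(\hat p)=\sup_{\ell\in\mathcal L,\,h\in\mathcal H}\mathbb E\big[\ell(k_\ell(\hat p(x)),y)-\ell(h(x),y)\big],$$
where the expectation is over a fresh $(x,y)\sim\mathcal P$ and the randomness used at prediction time.

**Theorem 3.4 (Uniform guarantee from one pass).** *Suppose that $\mathcal F=-\mathcal F$, and that $\mathrm{Reg}(n)\le G\sqrt n$ at every horizon $n$, where $G\ge1$. Then, for every $\mathcal P$,*
$$\mathbb E\,\mathrm{err}(\hat p)\le\frac{850\,G}{\sqrt T}.$$

The usual online-to-batch conversion takes a union bound over thresholds of the forecast, which brings the logarithm back. The proof (Appendix B.1) instead repeats the anchoring argument for conditional expectations.

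**Corollary 3.5 (Optimal sample complexity).** *For sufficiently small $\varepsilon$, the number of samples needed for $\mathbb E\,\mathrm{err}(\hat p)\le\varepsilon$ is $\Theta(\varepsilon^{-2})$ in the single-index setting. For $\mathcal L_{\rm Lip}$ it is $\Theta(\varepsilon^{-2}\log|\mathcal H|)$, in the worst case over finite classes of a given size $|\mathcal H|\ge2$.*

This answers Q2 for all monotone links, including discontinuous ones. The proof is in Appendix B.2.

## 4 The cost of proper calibration

The threshold calibration error is
$$\mathrm{Cal}_T=\sup_{\theta\in[0,1]}\Big|\sum_{t=1}^T(y_t-p_t)\operatorname{sgn}(\theta-p_t)\Big|.$$
Okoroafor et al. (2025, Theorem 1) show that the proper calibration error lies between $\mathrm{Cal}_T$ and $2\,\mathrm{Cal}_T$. They also give a forecaster with error $O(\sqrt{T\log T})$. Their rate is optimal, even for a one-sided error.

**Theorem 4.1 (Lower bound for proper calibration).** *For every $T\ge2$, there is a distribution on $\{0,1\}^T$ under which every randomized forecaster satisfies*
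$$\mathbb E\sup_{\theta\in[0,1]}\sum_{t=1}^T(y_t-p_t)\operatorname{sgn}(\theta-p_t)\ \ge\ \frac14\sqrt{T\log T}\,\Big(1-\sqrt2\,(\log T)^{1/4}\,T^{-1/12}\Big).$$
*The minimax proper calibration error is therefore $\Theta(\sqrt{T\log T})$.*

The adversary hides a threshold. It sets the mean of each outcome near the posterior median, tilted toward the threshold by $\kappa$. A forecast incurs about $\kappa$ on the hidden threshold's test unless the posterior is concentrated at scale $\kappa$. Concentration takes order $\kappa^{-2}\log(1/\kappa)$ rounds. The proof is in Appendix C.

**Remark 4.2 (The negative term is necessary).** The matching loss with constant link $u\equiv\theta$ has $v(p)=\operatorname{sgn}(p-\theta)$. With the comparator $w=0$, the first term of (1) sums to the quantity in Theorem 4.1. This sum is the online form of the *omnigap* of Hu et al. (2025). Thus any worst-case bound obtained by dropping $D_t$ is $\Omega(\sqrt{T\log T})$ in the single-index setting, whichever forecaster is used.

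## 5 Conclusion

In the settings of Corollaries 3.3 and 3.5, one forecast can serve a whole class of losses at a constant multiple of the cost of serving one. Proper calibration is strictly harder than omnipredicting single-index models, by a factor of order $\sqrt{\log T}$.

Our bounds hold in expectation, and we have not optimized their constants. Theorem 3.4 needs an online learner, so it does not cover classes that have finite VC dimension but infinite Littlestone dimension. We also leave open whether anchors give optimal rates for more than two outcomes.

## Appendix A. Proofs for online omniprediction

### A.1 Proof of Lemma 3.1

Write $z=s_\ell(a)$ and $D=\ell(a,p)-\ell(k_\ell(p),p)\ge0$. For $p'\in[0,1]$, optimality of the two best responses gives
$$\ell(a,p)=\ell(a,p')+(p'-p)z\ge\ell(k_\ell(p'),p')+(p'-p)z,$$
$$\ell(k_\ell(p),p)\le\ell(k_\ell(p'),p)=\ell(k_\ell(p'),p')+(p'-p)v(p').$$
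Subtracting yields $D\ge(p'-p)(z-v(p'))$. This also holds for $p'\notin[0,1]$, where the right side is nonpositive.

Taking $a=k_\ell(p)$ gives $(p'-p)(v(p')-v(p))\ge0$, so $v$ is nondecreasing. Taking $p'=p\pm g$ gives $D\ge g(z-v(p+g))$ and $D\ge g(v(p-g)-z)$. Together with $D\ge0$, these prove the claim. ∎

### A.2 Estimates for sequential complexity

The next two lemmas are versions of results of Rakhlin et al. (2012, 2015). We prove the forms that we use.

**Lemma A.1.** *Every learner has $\mathrm{Reg}(n)\ge\mathfrak R_n(\mathcal F)\ge0$. Some deterministic learner has regret at most $\mathfrak R_n(\mathcal F)$ on every sequence.*

*Proof.* Against $\eta_t=\sigma_t\delta_{\mathbf x_t(\sigma_1,\dots,\sigma_{t-1})}$, the payoff of any learner and of any fixed $f$ has mean zero. This proves the first claim.

For the second, define for finitely supported signed measures $M$
$$U_t(M)=\sup_{\mathbf x}\ \mathbb E\sup_f\Big[M(f)+\sum_{i=1}^{n-t}\sigma_if(\mathbf x_i(\sigma_1,\dots,\sigma_{i-1}))\Big].$$
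Each $U_t$ is convex. Joining two trees at a root $x$ shows that
$$\tfrac12\big[U_t(M+\delta_x)+U_t(M-\delta_x)\big]\le U_{t-1}(M).$$
With $M=\sum_{i<t}\eta_i$, announce $q_t(x)=\frac12[U_t(M+\delta_x)-U_t(M-\delta_x)]\in[-1,1]$. For $|\gamma|\le1$, convexity gives
$$U_t(M+\gamma\delta_x)\le\tfrac{1+\gamma}2U_t(M+\delta_x)+\tfrac{1-\gamma}2U_t(M-\delta_x)\le U_{t-1}(M)+\gamma q_t(x).$$
Sum over $t$, and use $U_0(0)=\mathfrak R_n(\mathcal F)$ and $U_n(M)=\sup_fM(f)$. ∎

**Lemma A.2.** *Let $\eta_t=\gamma_t\delta_{\xi_t}$, with $|\gamma_t|\le1$, be adapted to a filtration $(\mathcal G_t)$. Put $\bar\eta_t(f)=\mathbb E[\eta_t(f)\mid\mathcal G_{t-1}]$. Then*
$$\mathbb E\sup_f\sum_{t=1}^T(\bar\eta_t-\eta_t)(f)\le2\,\mathfrak R_T(\mathcal F).$$
*If the expected number of nonzero $\eta_t$ is at most a positive integer $n$, the left side is also at most $4\,\mathfrak R_n(\mathcal F)$.*

*Proof.* Conditionally on $\mathcal G_T$, draw $\eta_1',\dots,\eta_T'$ independently, where $\eta'_t$ has the law of $\eta_t$ given $\mathcal G_{t-1}$. By Jensen's inequality, the left side is at most $\mathbb E\sup_f\sum_t(\eta_t'-\eta_t)(f)$.

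Draw independent signs $\sigma_t$. Let $(\eta_t^+,\eta_t^-)$ be $(\eta_t',\eta_t)$ if $\sigma_t=1$, and $(\eta_t,\eta_t')$ otherwise. Then $\eta_t'-\eta_t=\sigma_t(\eta_t^+-\eta_t^-)$, so the left side is at most
$$\mathbb E\sup_f\sum_t\sigma_t\eta_t^+(f)+\mathbb E\sup_f\sum_t(-\sigma_t)\eta_t^-(f).$$
Given the earlier variables, $\eta_t$ and $\eta_t'$ are exchangeable. Hence $\sigma_t$ remains uniform given $\eta_t^\pm$ and $(\sigma_i,\eta_i^\pm)_{i<t}$. Run the deterministic learner of Lemma A.1 on $(\sigma_t\eta_t^+)$. Its payoff has mean zero, so the first expectation is at most $\mathfrak R_T(\mathcal F)$. The second is bounded in the same way.

For the last claim, skip the zero terms and restart the horizon-$n$ learner after every $n$ nonzero terms. Pad the final block with zeros. If $N$ terms are nonzero, the regret is at most $\lceil N/n\rceil\mathfrak R_n(\mathcal F)$. Each $\eta_t^\pm$ has the same law as $\eta_t$, so $\mathbb E\lceil N/n\rceil\le2$ for both sequences. ∎

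### A.3 Estimates for the anchored forecaster

Assume $T\ge576$. Sums over $I$ range over all cells created during the run, and sums over $P$ range over the cells that were split. Define
$$N_I=\#\{t:I_t=I\},\qquad R_I=\sum_{t:I_t=I}e_t,\qquad S=\sum_{j=0}^Jg_jn_j.$$
The splitting rule and $n_J\ge T$ imply $N_I\le n_I$, with equality for split cells.

**Lemma A.3 (Sums of the parameters).** *On every run,*
$$S\le145\sqrt T,\qquad\sum_{j=0}^J\sqrt{n_j}\le3\sqrt T,\qquad\sum_I\frac{\beta_I}{\lambda_I}\le24\sqrt T.$$

*Proof.* By the choice of $J$,
$$24\cdot2^J\le\sqrt T<48\cdot2^J,\qquad T\le n_J\le T+3^J\le\tfrac{577}{576}T.$$
Summing geometric series gives $S\le3g_Jn_J\le145\sqrt T$ and $\sum_j\sqrt{n_j}\le\sqrt{n_J}/(1-3^{-1/2})\le3\sqrt T$.

Put $i=J-j$. For $j\ge1$, at most $T/n_{j-1}$ cells of depth $j-1$ are split. So at most $6T/n_j\le6\cdot3^i$ cells of depth $j$ are created. The bound $6\cdot3^i$ also holds for $j=0$. Moreover, $1/\lambda_j\le2^{-i}\sqrt T$ and $\lambda_j^2n_j\ge(4/3)^i$. Using $e^{-a}\le27e^{-3}a^{-3}$ for $a>0$,
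$$\sum_I\frac{\beta_I}{\lambda_I}\le6\sqrt T\sum_{i\ge0}(3/2)^ie^{-(4/3)^i}\le6\sqrt T\cdot\frac{27}{e^3}\sum_{i\ge0}\Big(\frac{81}{128}\Big)^i\le24\sqrt T.\qquad∎$$

Now fix $\ell$ and $h$, with $v$, $f$ and $D_t$ as in (1). For a cell $I$, let
$$K_I=[v(c_I-g_I),\,v(c_I+g_I)]\subseteq[-1,1],$$
and let $\mu_I$ be the length of $K_I$. Midpoints at depth $j$ are spaced by $g_j$, so the lengths telescope:
$$\sum_{I\text{ of depth }j}\mu_I\le4.\tag{2}$$
Lemma 3.1 gives
$$D_t\ge g_{I_t}\operatorname{dist}(f(x_t),K_{I_t}).\tag{3}$$
For a split cell $P$, put $\rho_P=\operatorname{dist}(\alpha_I(f),K_P)$, where $I$ is either child of $P$.

**Lemma A.4 (Anchoring).** *In every round,*
$$\mathrm{reg}_t\le e_t\big(v(c_{I_t})-\alpha_{I_t}(f)\big)+e_t\big(\alpha_{I_t}(f)-f(x_t)\big)-\tfrac12D_t+\tfrac12g_{I_t}\mu_{I_t}.\tag{4}$$
*For any real numbers $A_I$,*
$$\sum_IA_I\big(v(c_I)-\alpha_I(f)\big)\le\tfrac12\sum_Pg_Pn_P\rho_P+3S+2\sum_I(|A_I|-\tau_I)_+.\tag{5}$$

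*Proof.* Write $I=I_t$. We have $p_t-y_t=e_t+(c_I-m_t)$ and $|c_I-m_t|=g_I/2$. Since $v(c_I)\in K_I$, inequality (3) gives
$$(c_I-m_t)\big(v(c_I)-f(x_t)\big)\le\tfrac12g_I\big(\mu_I+\operatorname{dist}(f(x_t),K_I)\big)\le\tfrac12g_I\mu_I+\tfrac12D_t.$$
Substituting into (1) proves (4).

For (5), put $\omega_I=v(c_I)-\alpha_I(f)$. Since $|\omega_I|\le2$,
$$A_I\omega_I\le\tau_I|\omega_I|+2(|A_I|-\tau_I)_+.$$
The root contributes $\tau_I|\omega_I|\le\tau_0\le S$. If $I$ is a child of $P$, monotonicity gives $v(c_I)\in K_P$, so $|\omega_I|\le\mu_P+\rho_P$. Also $\tau_I=(g_P/2)(3n_P)/6=g_Pn_P/4$. The two children therefore contribute at most $\frac12g_Pn_P(\mu_P+\rho_P)$. Finally, (2) gives $\frac12\sum_Pg_Pn_P\mu_P\le2S$. ∎

The next quantity depends on neither $\ell$ nor $h$:
$$Y=2\sum_I\big(|R_I|-\tau_I/2\big)_++2\sup_{f\in\mathcal F}\sum_{t=1}^T\eta_t(f).$$

**Lemma A.5 (Hedging).** *We have $\mathbb EY\le48\sqrt T+2\,\mathrm{Reg}(T)$.*

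*Proof.* Fix a cell and omit its subscript. When it is chosen in round $t$, the sum $W^++W^-$ increases by $\lambda e_t(W^+-W^-)$. Its final weights therefore satisfy
$$\sum_{t:I_t=I}e_tb_t(I)=\frac\beta\lambda(W^++W^--2).$$
The weights are positive. Since $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$, we have $W^++W^-\ge e^{\lambda|R|-\lambda^2n}$. We also use the elementary bound
$$2a_+\le e^{\lambda a}/\lambda\qquad(a\in\mathbb R).\tag{6}$$
As $\tau/2=2\lambda n$ and $\beta=e^{-\lambda^2n}$, these give
$$2(|R|-\tau/2)_+\le\frac\beta\lambda e^{\lambda|R|-\lambda^2n}\le\sum_{t:I_t=I}e_tb_t(I)+\frac{2\beta}\lambda.$$

Given everything before $\eta_t$ is sampled, the mean of $\eta_t$ is
$$\nu_t=\tfrac12e_t(\alpha_{I_t}-\delta_{x_t}).\tag{7}$$
Sum the previous bound over cells, and apply Lemma A.3 and the learner's guarantee. This yields
$$\mathbb EY\le48\sqrt T+2\,\mathrm{Reg}(T)+\mathbb E\sum_t\big[e_tb_t(I_t)+2\nu_t(q_t)\big].$$
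The summand equals $e_t\phi_t(I_t)$. In the first case of step 2, $e_t\le0\le\phi_t(I_t)$. In the second, $\phi_t(I_t)\le0\le e_t$. In the third, $e_t=m_t-y_t$ is determined before $I_t$ is drawn, and $\phi_t(I_t)$ has conditional mean zero. So each summand has nonpositive expectation. ∎

### A.4 Proof of Theorem 3.2

By (1), $\mathrm{reg}_t\le2$, which proves the claim for $T<576$. Assume $T\ge576$ and fix $\ell,h$.

By (2) and $N_I\le n_I$, we have $\frac12\sum_tg_{I_t}\mu_{I_t}\le2S$. Summing (4) and using (7) gives
$$\sum_t\mathrm{reg}_t\le\sum_IR_I\big(v(c_I)-\alpha_I(f)\big)+2\sum_t\nu_t(f)-\tfrac12\sum_tD_t+2S.$$
For a split cell $P$, the anchor of its children averages over the $n_P$ rounds with $I_t=P$. Convexity of the distance to $K_P$ and (3) give
$$g_Pn_P\rho_P\le\sum_{t:I_t=P}D_t.$$
These sets of rounds are disjoint for different $P$, and $D_t\ge0$. So when we apply (5) with $A_I=R_I$, its first term is cancelled by $-\frac12\sum_tD_t$. We obtain
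$$\sum_t\mathrm{reg}_t\le5S+2\sum_I(|R_I|-\tau_I)_++2\sum_t\nu_t(f).$$
This holds on every run, for all $\ell$ and $h$ at once. Hence
$$\mathrm{Omni}_T\le5S+Y+2\sup_f\sum_t(\nu_t-\eta_t)(f).$$
Apply Lemma A.2, with $\mathcal G_{t-1}$ containing everything before $\eta_t$ is sampled. Together with Lemmas A.3 and A.5, it gives
$$\mathbb E\,\mathrm{Omni}_T\le725\sqrt T+48\sqrt T+2\,\mathrm{Reg}(T)+4\,\mathfrak R_T(\mathcal F).$$
Both claims now follow from Lemma A.1. ∎

### A.5 Proof of Corollary 3.3

**Part 1.** For matching losses we may take $\mathcal F=\mathcal H$, so Theorem 3.2 gives the upper bound. For the lower bound, let the contexts follow a tree and set $y_t=(1+\sigma_t)/2$. Then $\ell_{\rm lin}(a,y_t)=-\sigma_ta/2$. The forecaster's loss has mean zero, so its expected regret for this loss is $\frac12\mathbb E\sup_h\sum_t\sigma_th(x_t)$. Take the supremum over trees.

For $\mathcal H_{\rm lin}$, a constant unit context gives $\mathfrak R_T\ge\mathbb E|\sum_t\sigma_t|\ge\sqrt{T/2}$. At horizon $n$, use the learner
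$$q_t(x)=\langle w_t,x\rangle,\qquad w_t=n^{-1/2}\sum_{i<t}\gamma_i\xi_i.$$
Expanding $\|w_{t+1}-w\|_2^2$ and summing shows that its regret is at most $\sqrt n$. Here $\alpha_I(q_t)$ is the inner product of $w_t$ with the mean of $\alpha_I$, which is computed once. A score thus costs $O(d)$ operations, and bisection evaluates $O(\log T)$ scores.

**Part 2.** Let $\mathcal F$ consist of all $s\circ h$, where $h\in\mathcal H$ and $s:[0,1]\to[-1,1]$ is 1-Lipschitz. Identify $s$ with $(s(0),s')\in\mathbb R\times L^2[0,1]$. It lies in the convex set $\{|s(0)|\le1,\ |s'|\le1\}$, which has radius $\sqrt2$.

For a fixed $h$, the payoff $\gamma_ts(h(\xi_t))$ is linear in $s$. Its gradient $\gamma_t(1,\mathbf 1_{[0,h(\xi_t)]})$ has norm at most $\sqrt2$. Projected gradient ascent from zero therefore has regret at most $2\sqrt n$ (Zinkevich, 2003). The projection is pointwise clipping, so $s'$ remains a step function with at most $n$ jumps.

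Run one copy for each $h$, and average their functions by exponential weights. The payoffs lie in $[-2,2]$, so this adds at most $\sqrt{8n\log|\mathcal H|}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Thus
$$\mathrm{Reg}(n)\le\big(2+\sqrt{8\log|\mathcal H|}\big)\sqrt n,\tag{8}$$
and Theorem 3.2 applies. For tightness, take a class containing all Boolean functions on $\lfloor\log_2|\mathcal H|\rfloor$ points and use the lower bound in Part 3.

**Part 3.** We use two published facts about Boolean classes of Littlestone dimension $1\le\Lambda\le T$. First, $\mathfrak R_T(\mathcal H)=O(\sqrt{\Lambda T})$ (Alon et al., 2021). Second, the minimax expected regret for the loss $|a-y|$ is $\Omega(\sqrt{\Lambda T})$ (Ben-David et al., 2009).

For $a\in[0,1]$ and binary $y$, we have $\ell_{\rm lin}(a,y)=\frac12(|a-y|-y)$. So the second fact gives the lower bound.

For the upper bound, write $s_\ell\circ h=s_\ell(0)+(s_\ell(1)-s_\ell(0))h$, and let $\mathcal F$ be the class of these functions. Fix a tree and some $h_0\in\mathcal H$, and put $Z_h=\sum_t\sigma_th(\mathbf x_t)$. Then
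$$\sup_h|Z_h|\le|Z_{h_0}|+\sup_h(Z_h-Z_{h_0})+\sup_h(Z_{h_0}-Z_h).$$
Since $\mathbb EZ_{h_0}=0$, reflecting the tree in the last term gives $\mathbb E\sup_h|Z_h|\le\sqrt T+2\mathfrak R_T(\mathcal H)$. Hence $\mathfrak R_T(\mathcal F)\le3\sqrt T+4\mathfrak R_T(\mathcal H)$. Theorem 3.2 and the first fact finish the proof. ∎

## Appendix B. Proofs for omniprediction from samples

### B.1 Proof of Theorem 3.4

Since $\mathrm{err}(\hat p)\le2$, we may assume $T\ge576$. Let $\mathbb E_t$ condition on the first $t-1$ rounds and on $q_t$. The pair $(x_t,y_t)$ is then a fresh sample, so
$$T\,\mathrm{err}(\hat p)=\sup_{\ell,h}\sum_t\mathbb E_t\,\mathrm{reg}_t.$$
Alongside $N_I$ and $R_I$, define
$$Z_I(f)=\sum_tf(x_t)\mathbf 1\{I_t=I\},\qquad D_I=\sum_tD_t\mathbf 1\{I_t=I\}.$$
A tilde means that each summand is replaced by its conditional expectation. For example, $\tilde R_I=\sum_t\mathbb E_t[e_t\mathbf 1\{I_t=I\}]$. Put
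$$\Delta_I=|N_I-\tilde N_I|+\sup_{f\in\mathcal F}|Z_I(f)-\tilde Z_I(f)|.$$
All these quantities vanish for cells that are never created.

**A bound on every run.** Fix $\ell,h$. The active cells and their anchors are known at the start of each round. Taking $\mathbb E_t$ in (4) and summing gives
$$\sum_t\mathbb E_t\,\mathrm{reg}_t\le\sum_I\tilde R_I\big(v(c_I)-\alpha_I(f)\big)+2\sum_t\mathbb E_t\eta_t(f)-\tfrac12\sum_I\tilde D_I+\tfrac12\sum_I\tilde N_Ig_I\mu_I.$$
By (2) and $\mu_I\le2$, the last term is at most $2S+\sum_Ig_I\Delta_I$.

Let $P$ be split, and write $K_P=[z^-,z^+]$. This interval is deterministic once $\ell$ and $P$ are fixed. By (3) and $|z^+|\le1$,
$$\tilde D_P\ge g_P\big(\tilde Z_P(f)-z^+\tilde N_P\big)\ge g_P\big(Z_P(f)-z^+n_P\big)-g_P\Delta_P.$$
In the same way, $\tilde D_P\ge g_P(z^-n_P-Z_P(f))-g_P\Delta_P$. Also $\tilde D_P\ge0$. Since $\rho_P=\operatorname{dist}(Z_P(f)/n_P,K_P)$, these three bounds imply
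$$g_Pn_P\rho_P\le\tilde D_P+g_P\Delta_P.$$
Now apply (5) with $A_I=\tilde R_I$, and use
$$(|\tilde R_I|-\tau_I)_+\le(|R_I|-\tau_I/2)_++(|R_I-\tilde R_I|-\tau_I/2)_+.$$
Taking the supremum over $\ell,h$ yields
$$T\,\mathrm{err}(\hat p)\le5S+Y+2\sup_f\sum_t(\mathbb E_t\eta_t-\eta_t)(f)+\tfrac32\sum_Ig_I\Delta_I+2\sum_I\big(|R_I-\tilde R_I|-\tau_I/2\big)_+.\tag{9}$$

**Expectations.** Lemma A.1 gives $\mathfrak R_n(\mathcal F)\le G\sqrt n$ for all $n$. By Lemmas A.2, A.3 and A.5, the first three terms of (9) have total expectation at most $(773+6G)\sqrt T$.

For the fourth term, fix a dyadic interval $I$ of depth $j$. The martingale sum $N_I-\tilde N_I$ has variance at most $\mathbb EN_I\le n_j$. At most $n_j$ of the point masses $\mathbf 1\{I_t=I\}\delta_{x_t}$ are nonzero. So Lemma A.2 and $\mathcal F=-\mathcal F$ give
$$\mathbb E\Delta_I\le\sqrt{n_j}+4G\sqrt{n_j}\le5G\sqrt{n_j}.$$
There are $1/g_j$ dyadic intervals of depth $j$. By Lemma A.3, the fourth term has expectation at most $\frac32\cdot5G\sum_j\sqrt{n_j}\le23G\sqrt T$.

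For the last term, fix $I$, omit its subscript from the parameters, and put $\zeta_t=e_t\mathbf 1\{I_t=I\}$. For either sign,
$$\mathbb E_t\,e^{\pm\lambda\zeta_t-\lambda^2\zeta_t^2}\le1\pm\lambda\mathbb E_t\zeta_t\le e^{\pm\lambda\mathbb E_t\zeta_t}.$$
Thus $\exp\big(\pm\lambda\sum_{i\le t}(\zeta_i-\mathbb E_i\zeta_i)-\lambda^2\sum_{i\le t}\zeta_i^2\big)$ is a supermartingale. It equals 1 at the stopping time when $I$ is created. Let $C_I$ be the event that this happens. Since $\sum_t\zeta_t^2\le n$,
$$\mathbb E\big[e^{\lambda|R_I-\tilde R_I|}\mathbf 1_{C_I}\big]\le2e^{\lambda^2n}\,\mathbb P(C_I).$$
By (6) and $\tau/2=2\lambda n$,
$$\mathbb E\big[2(|R_I-\tilde R_I|-\tau/2)_+\big]\le\frac{2\beta}\lambda\,\mathbb P(C_I).$$
Summing over dyadic intervals and applying Lemma A.3 bounds the expectation of the last term by $48\sqrt T$.

Altogether, $T\,\mathbb E\,\mathrm{err}(\hat p)\le(821+29G)\sqrt T\le850G\sqrt T$. ∎

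### B.2 Proof of Corollary 3.5

The class $\mathcal H_{\rm lin}$ and the Lipschitz class in Appendix A.5 are both symmetric. Theorem 3.4 applies to the first with $G=1$. By (8), it applies to the second with $G=2+\sqrt{8\log|\mathcal H|}$. This gives the upper bounds.

For the lower bounds, recall that on $[0,1]$ the excess of $\ell_{\rm lin}$ is half the excess classification error of the rule that predicts 1 with probability $a$. If a class shatters $r$ points, its minimax expected excess classification error is at least an absolute constant times $\min\{1,\sqrt{r/T}\}$ (Devroye et al., 1996, Chapter 14). For $r=1$, this is the two-point bound for the bias of a coin.

For finite classes, take $r=\lfloor\log_2|\mathcal H|\rfloor$. In the single-index setting, take one unit context $x$ and the comparators $w=\pm x$. Rescaling the actions from $[-1,1]$ to $[0,1]$ gives the case $r=1$. ∎

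## Appendix C. Proof of Theorem 4.1

Put $\kappa=\frac14\sqrt{(\log T)/T}<\frac14$, and draw $\theta$ uniformly from $[\frac14,\frac34]$. Let $\pi_t$ be the posterior density of $\theta$ given $y_1,\dots,y_{t-1}$, and let $\bar\theta_t$ be its median. Draw
$$y_t\sim\mathrm{Bernoulli}\big(\bar\theta_t+\kappa\operatorname{sgn}(\theta-\bar\theta_t)\big).$$
These probabilities lie in $(0,1)$. By induction, $\pi_t$ is positive on $[\frac14,\frac34]$, so its median is unique. The construction does not depend on the forecaster.

**The posterior stays spread out.** Given the past outcomes alone, $y_t$ is Bernoulli with mean $\bar\theta_t$. Bayes' rule gives
$$\pi_{t+1}(z)=\pi_t(z)\Big(1+\kappa\operatorname{sgn}(z-\bar\theta_t)\,\frac{y_t-\bar\theta_t}{\bar\theta_t(1-\bar\theta_t)}\Big).$$
For $z\ne\bar\theta_t$, the factor in parentheses has conditional second moment
$$1+\frac{\kappa^2}{\bar\theta_t(1-\bar\theta_t)}\le1+\frac{16\kappa^2}3.$$
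Since $\int\pi_1^2=2$, it follows that for all $t\le T$,
$$\mathbb E\int\pi_t^2\le2e^{16\kappa^2T/3}=2T^{1/3}.\tag{10}$$

**Each round contributes nearly $\kappa$.** Condition on $y_1,\dots,y_{t-1}$ and on $p_t=p$. The forecaster's randomness is independent of $\theta$ and the outcomes, so $\theta$ still has density $\pi_t$. Let $a$ be the posterior mass between $\bar\theta_t$ and $p$. Because $\bar\theta_t$ is the median,
$$(\bar\theta_t-p)\,\mathbb E\operatorname{sgn}(\theta-p)=2a|\bar\theta_t-p|,\qquad\mathbb E\big[\operatorname{sgn}(\theta-\bar\theta_t)\operatorname{sgn}(\theta-p)\big]=1-2a.$$
The conditional expectation of $(y_t-p)\operatorname{sgn}(\theta-p)$ is therefore
$$2a|\bar\theta_t-p|+\kappa(1-2a)=\kappa-2a\big(\kappa-|\bar\theta_t-p|\big).$$
If $|\bar\theta_t-p|\ge\kappa$, this is at least $\kappa$. Otherwise, Cauchy–Schwarz gives $a\le(\kappa\int\pi_t^2)^{1/2}$. In both cases it is at least $\kappa\big(1-2(\kappa\int\pi_t^2)^{1/2}\big)$.

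Taking expectations, and using Jensen's inequality and (10), we obtain
$$\mathbb E\sum_{t=1}^T(y_t-p_t)\operatorname{sgn}(\theta-p_t)\ge T\kappa\Big(1-2\sqrt{2\kappa T^{1/3}}\Big)=\frac14\sqrt{T\log T}\,\Big(1-\sqrt2\,(\log T)^{1/4}\,T^{-1/12}\Big).$$
The supremum over thresholds is at least the value at the hidden threshold $\theta$, which proves the lower bound. The matching upper bound is that of Okoroafor et al. (2025), stated in Section 4. ∎
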